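# POSTERIOR LIMITS FOR CHOQUET CAPACITIES, AND THE CLASSES OF PRIORS THAT THE DATA SWAMP

Claude

*Autonomous unpublished manuscript*

Consider the class of priors dominated by a 2-alternating Choquet capacity, and suppose that the data identify the parameter. If the class lies between two equivalent finite measures, then for almost every parameter value its posteriors are asymptotically a density ratio class, with a ratio given by local derivatives of the capacity. No smoothness of the model is needed. A one-sided version holds without the bounding measures. It shows that such a class, if it has an atomless member and is not a singleton, never reaches almost sure agreement. For an arbitrary class of priors, we compute the largest asymptotic disagreement over all identifying experiments. This gives necessary and sufficient conditions for Doob's theorem and the Blackwell–Dubins theorem to hold uniformly over the class in every such experiment. Among classes of atomless priors, only singletons have both this merging property and a Bayes formula of ratio form.

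*AMS subject classifications.* Primary 62F15; secondary 62F35, 28A12.

*Key words and phrases.* Choquet capacities, robust Bayesian inference, density ratio classes, merging of opinions, Bernstein–von Mises theorem.

## 1. Introduction.

A robust Bayesian replaces one prior by a class of priors, in the hope that enough data will bring the posteriors together. For two equivalent priors, the hope is justified by Doob (1949) and Blackwell and Dubins (1962). Posterior bounds, however, require convergence that is uniform over the class. These bounds are best understood for classes given by 2-alternating capacities: Wasserman and Kadane (1990) showed that the upper posterior odds are then a ratio of two Choquet integrals. We determine what their formula does in large samples, and which classes of priors are swamped by the data in every experiment that identifies the parameter.

The first answer is that Bayes' theorem forgets everything about a capacity except one number. If the class lies between two equivalent finite measures, its posteriors approach a density ratio class whose ratio $k$ is the quotient of the upper and lower prior densities at the true parameter. Away from atoms, the largest gap between upper and lower posterior probability tends to $(k-1)/(k+1)$. DeRobertis and Hartigan (1981) found the large-sample behaviour of classes that are of density ratio form to begin with. Our theorem shows that their classes attract all of these capacities.

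The second answer is a pair of characterizations. A class is uniformly consistent in all identifying experiments exactly when it lies between two equivalent finite measures. It merges uniformly in all of them exactly when, in addition, its members are bounded combinations of one summable sequence of measures. Schervish and Seidenfeld (1990) proved almost sure consensus for the convex hull of finitely many equivalent measures, and studied what survives under compactness. The conditions given here are necessary as well as sufficient.

The limit theorem for capacities is in Section 2, and arbitrary classes are treated in Section 3. Section 4 works out several standard classes. Related work and limitations are discussed in Section 5.

## 2. Main result.

Throughout, the parameter space $\Theta$ is Polish, $\mathscr B$ is its Borel $\sigma$-algebra and $\mathscr X$ consists of the measurable functions from $\Theta$ to $[0,1]$. We write $\mu(X)=\int X\,d\mu$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. A nonempty class $\mathscr P$ of priors has upper and lower probabilities $\overline P,\underline P$ and upper and lower expectations $\overline E,\underline E$. Given a bounded likelihood $L\ge0$, we update every $P\in\mathscr P$ with $P(L)>0$, and write $\overline P_L$ and $\overline E_L$ for the resulting upper probability and expectation. Put $L_A=LI_A$.

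Call $\mathscr P$ a *Choquet class* if
$$\overline E(X)=\int_0^1\overline P(X>t)\,dt\qquad\text{for all }X\in\mathscr X .$$
The class of all probabilities dominated by a 2-alternating Choquet capacity is a Choquet class [Buja (1984); Wasserman and Kadane (1990), Lemma 4]. This identity is the only property of capacities that the proofs use.

An *experiment* is a sequence $Y_1,Y_2,\dots$ of observations in Polish spaces such that, given $\theta$, each $(Y_1,\dots,Y_n)$ has a jointly measurable density with respect to a $\sigma$-finite measure. We assume that each likelihood function $L_n$ is bounded in $\theta$. The experiment is *identifying* if, under every prior, the parameter is almost surely equal to a measurable function of the whole sequence. For i.i.d. observations this holds whenever distinct parameters give distinct distributions [Doob (1949); Miller (2018), Theorem 4.1]. A subscript $n$ denotes updating by $L_n$. The disagreement after $n$ observations is
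$$D_n=\sup_{P,Q}\|P_n-Q_n\|=\sup_A\{\overline P_n(A)-\underline P_n(A)\}.$$

Fix $\pi\in\mathscr P$. A statement holds *$\pi$-a.s.* if it holds outside a measurable null set when the true parameter $\theta_0$ is drawn from $\pi$ and the data are then drawn given $\theta_0$. For $P,Q\in\mathscr P$, let $p,q$ be the densities of their absolutely continuous parts with respect to $\pi$. Define functions on $\Theta$ by
$$u=\operatorname*{ess\,sup}_{P\in\mathscr P}p,\qquad l=\operatorname*{ess\,inf}_{P\in\mathscr P}p,\qquad k=u/l .$$
Since $\pi\in\mathscr P$, we have $l\le1\le u$ and $1\le k\le\infty$. If $P\neq\pi$, then $\pi(p<1)>0$. Hence $\pi(k>1)>0$ unless $\mathscr P=\{\pi\}$.

Let $V(F)$ be the supremum of $\sum_i\overline P(A_i)$ over finite disjoint families of measurable subsets of $F$. This is the least measure that is at least as large as every member of $\mathscr P$. The class has *finite variation* if $V(\Theta)<\infty$. In that case $\pi(u)<\infty$, and
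$$l\pi\le P\le u\pi+\sigma\qquad\text{for all }P\in\mathscr P,\tag{1}$$
where $\sigma$ is the part of $V$ singular to $\pi$. The left inequality holds for every class.

The class is *sandwiched* if there are mutually absolutely continuous finite measures $\mu_*,\mu^*$ with $\mu_*\le P\le\mu^*$ for all $P\in\mathscr P$. This holds if and only if $\mathscr P$ has finite variation and $\pi(l>0)=1$ for every choice of $\pi\in\mathscr P$. Indeed, the latter condition makes all members equivalent, so that $l\pi$ and $u\pi$ serve as bounds. For a sandwiched class, $k$ is finite almost everywhere.

For a probability $\mu$ and $1\le\kappa<\infty$, the *density ratio class* $\mathscr R_\kappa(\mu)$ consists of the probabilities proportional to $g\mu$ with $1\le g\le\kappa$. Its upper expectation $e_\kappa(X;\mu)$ is the unique zero of
$$\varphi(t)=\sup_g\mu\big(g(X-t)\big)=\kappa\,\mu\big((X-t)^+\big)-\mu\big((X-t)^-\big),\tag{2}$$
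a function whose slope lies in $[-\kappa,-1]$. In particular,
$$e_\kappa(I_A;\mu)=\frac{\kappa\mu(A)}{\kappa\mu(A)+\mu(A^c)}.\tag{3}$$

**THEOREM 1.** *Let $\mathscr P$ be a Choquet class, let $\pi\in\mathscr P$ and let the experiment be identifying. Write $k=k(\theta_0)$, and read $(k-1)/(k+1)$ as $1$ if $k=\infty$. The following statements hold $\pi$-a.s.*

(i) *For every finite $\kappa$ with $1\le\kappa\le k$,*
$$\liminf_{n\to\infty}\ \inf_{X\in\mathscr X}\{\overline E_n(X)-e_\kappa(X;\pi_n)\}\ge0 .$$
*If $\theta_0$ is not an atom of $\pi$, then $\liminf D_n\ge(k-1)/(k+1)$.*

(ii) *If $\mathscr P$ has finite variation and $k<\infty$, then*
$$\sup_{X\in\mathscr X}\big|\overline E_n(X)-e_k(X;\pi_n)\big|\to0.\tag{4}$$
*If also $\theta_0$ is not an atom of $\pi$, then $D_n\to(k-1)/(k+1)$.*

(iii) *Let the variation be arbitrary. Suppose that the observations are i.i.d., with a density that is continuous in $\theta$ and satisfies $f(y|\theta)\le\Gamma f(y|\theta')$ for a constant $\Gamma$ and all $y,\theta,\theta'$. If $\theta_0$ is not an atom of $\pi$, then either $k<\infty$ and (4) holds, or $\limsup D_n=1$.*

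Disagreement also persists at each finite sample size.

**THEOREM 2.** *Let $P$ and $Q$ be atomless members of a Choquet class, and draw $\theta_0$ from $(P+Q)/2$. In every experiment and for every $n$, the (inner) expectation of $D_n$ is at least $\frac12\|P-Q\|$.*

The proofs use three lemmas. The first is the Wasserman–Kadane formula, written for expectations by means of the generalized Bayes rule of Walley (1991).

**LEMMA 1.** *Let $\mathscr P$ be a Choquet class and let $\overline E(L)>0$. For $X\in\mathscr X$ and $t\in[0,1]$,*
$$\overline E_L(X)>t\iff\overline E\big(L(X-t)^+\big)>\underline E\big(L(X-t)^-\big).\tag{5}$$
*Consequently, for $P,Q\in\mathscr P$ and $A\in\mathscr B$,*
$$\overline P_L(A)\ge\frac{P(L_A)}{P(L_A)+Q(L_{A^c})}\tag{6}$$
*whenever the denominator is positive.*

PROOF. Let $\xi$ be measurable with $|\xi|\le m$. The defining identity, applied to $(\xi+m)/(2m)$, gives
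$$\overline E(\xi)=\int_0^m\overline P(\xi>s)\,ds-\int_0^m\underline P(\xi\le-s)\,ds .$$
Applying this to $\xi^+$ and to $-\xi^-$ as well, we obtain $\overline E(\xi)=\overline E(\xi^+)-\underline E(\xi^-)$. Now $\overline E_L(X)>t$ if and only if $\overline E(L(X-t))>0$, which proves (5). If $t\ge0$ is below the right side of (6), then $(1-t)P(L_A)>tQ(L_{A^c})$. So (5), with $X=I_A$, gives $\overline P_L(A)>t$. □

The second lemma is a form of Doob's theorem.

**LEMMA 2.** *Consider an identifying experiment and any prior $\pi$. If $g\in L^1(\pi)$, then $\pi_n(|g-g(\theta_0)|)\to0$ $\pi$-a.s. If $\sigma$ is a finite measure singular to $\pi$, then $\sigma(L_n)/\pi(L_n)\to0$ $\pi$-a.s.*

PROOF. By martingale convergence, $\pi_n(|g-r|)\to|g(\theta_0)-r|$ a.s. for all rational $r$. Letting $r$ approach $g(\theta_0)$ proves the first claim. For the second, choose $N$ with $\pi(N)=\sigma(N^c)=0$. Apply the first claim to $I_N$ and the prior proportional to $\pi+\sigma$. It shows that $\sigma(L_n)/\{\sigma(L_n)+\pi(L_n)\}\to0$ $\pi$-a.s. □

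The third lemma differentiates the upper and lower expectations. Put
$$a_n(X)=\overline E(L_nX)/\pi(L_n),\qquad b_n(X)=\underline E(L_nX)/\pi(L_n).$$

**LEMMA 3.** *For any class $\mathscr P$ and any identifying experiment, the following hold $\pi$-a.s., with error terms uniform in $X\in\mathscr X$.*

(a) $b_n(X)=l(\theta_0)\pi_n(X)+o(1)$.

(b) $a_n(X)\ge c\,\pi_n(X)-o(1)$ *for every real $c\le u(\theta_0)$.*

(c) *If $\mathscr P$ has finite variation, then* $a_n(X)=u(\theta_0)\pi_n(X)+o(1)$.

PROOF. Choose $P^1,P^2,\ldots\in\mathscr P$ with $\sup_jp^j=u$ and $\inf_jp^j=l$ almost everywhere. Apply Lemma 2 to the two parts of the Lebesgue decomposition of $P^j$. Almost surely, for every $j$,
$$P^j(L_nX)/\pi(L_n)=p^j(\theta_0)\pi_n(X)+o(1)$$
uniformly in $X$. This gives (b) and the upper bound in (a). The remaining bounds follow from (1) and Lemma 2. □

**PROOF OF THEOREM 1.** Write $u$ and $l$ for their values at $\theta_0$, and fix $\delta>0$.

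(i) Put $c=\max(1,\kappa l)$, so that $1\le c\le u$ and $l\le c/\kappa$. Given $X$, let $t=e_\kappa(X;\pi_n)-\delta$. If $t<0$, then $\overline E_n(X)>t$ trivially. Otherwise $(X-t)^\pm\in\mathscr X$. With $\varphi$ as in (2) for $\mu=\pi_n$, Lemma 3 gives
$$a_n\big((X-t)^+\big)-b_n\big((X-t)^-\big)\ge\frac c\kappa\varphi(t)-o(1)\ge\frac\delta\kappa-o(1).$$
By (5), for all large $n$ we have $\overline E_n(X)>e_\kappa(X;\pi_n)-\delta$ for every $X$.

Suppose $\theta_0$ is not an atom. By Lemma 2, the $\pi_n$-measure of the set of atoms of $\pi$ tends to $0$, and $\pi_n$ is atomless off that set. So there are sets $A_n$ with $\pi_n(A_n)\to\frac12$. By (3),
$$\liminf D_n\ge\liminf\{\overline P_n(A_n)+\overline P_n(A_n^c)-1\}\ge\frac{\kappa-1}{\kappa+1}.$$
Now take the supremum over $\kappa$.

(ii) Here $l>0$. Take $\kappa=k$ and $t=e_k(X;\pi_n)+\delta$; we may assume $t\le1$. By Lemma 3(a) and (c),
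$$a_n\big((X-t)^+\big)-b_n\big((X-t)^-\big)=l\varphi(t)+o(1)\le-l\delta+o(1).$$
By (5), for all large $n$ we have $\overline E_n(X)\le e_k(X;\pi_n)+\delta$ for every $X$. Together with (i), this proves (4). The right side of (3) is concave in $\mu(A)$, so the diameter of $\mathscr R_k(\pi_n)$ is at most $(k-1)/(k+1)$. The limit of $D_n$ follows from (4) and (i).

(iii) We may discard the points $y$ at which $f(y|\cdot)$ vanishes identically, so that $f>0$. Let $S_n=a_n(1)$. This is measurable, because $L_n$ is bounded and continuous and $\mathscr P$ is separable in the weak topology. Also $S_0=1$ and $S_{n+1}\le\Gamma S_n$. Fix an integer $K\ge1$ and let $\tau=\inf\{n:S_n>K\}$. We claim that, on $\{\tau>n\}$,
$$a_n(X)\le\pi_n\big((u\wedge K)X\big)+\Gamma K\Pr(\tau<\infty\mid Y_1,\dots,Y_n)\quad\text{for all }X\in\mathscr X,\tag{7}$$
where $u$ again denotes the function.

To see this, fix the first $n$ observations, $P\in\mathscr P$ and $X$. Draw $\theta_0$ from $\pi_n$ and continue sampling. Then
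$$W_m=P(L_mX)/\pi(L_m),\qquad m\ge n,$$
is a martingale, and $0\le W_{m\wedge\tau}\le S_{m\wedge\tau}\le\Gamma K$. Lemma 2, with $\pi_n$ as the prior, shows that $W_m\to p(\theta_0)X(\theta_0)$ a.s. The case $X=1$ shows that $p(\theta_0)\le K$ a.s. on $\{\tau=\infty\}$, and $p\le u$ almost everywhere. By bounded convergence, $W_n$ is at most the right side of (7). Taking the supremum over $P$ proves the claim.

By Lévy's zero–one law, the last term of (7) tends to $0$ a.s. on $\{\tau=\infty\}$. On that event, Lemmas 2 and 3(b) therefore give $u(\theta_0)\le K$ and the conclusion of Lemma 3(c). As $K$ is arbitrary, $u(\theta_0)$ is finite and this conclusion holds a.s. on $\{\sup S_n<\infty\}$. If $l(\theta_0)>0$, the proof of (ii) now gives (4). If $l(\theta_0)=0$, then $D_n\to1$ by (i).

Finally, suppose that $\limsup S_n=\infty$, and fix an integer $m$. For large $n$ we can partition $\Theta$ into $m$ sets of $\pi_n$-measure at most $2/m$. Choose $P$ with $P(L_n)\ge S_n\pi(L_n)/2$. One of the sets, say $A$, has $P(L_nI_A)\ge S_n\pi(L_n)/(2m)$. By (6) with $Q=\pi$,
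$$D_n\ge\overline P_n(A)-\pi_n(A)\ge\frac{S_n}{S_n+2m}-\frac2m .$$
Hence $\limsup D_n=1$. □

**PROOF OF THEOREM 2.** Fix the data and put $L=L_n$, $x=P(L)$ and $z=Q(L)$, with $x+z>0$. By Lyapunov's convexity theorem there is a set $A$ with $P(L_A)=x/2$ and $Q(L_A)=z/2$. By (6), both $\overline P_n(A)$ and $\overline P_n(A^c)$ are at least $\max(x,z)/(x+z)$. Thus $|x-z|\le(x+z)D_n$.

Choose $\xi:\Theta\to\{-1,1\}$ with $P(\xi)-Q(\xi)=2\|P-Q\|$. Then
$$P(L\xi)-Q(L\xi)\le|x-z|+2\min(x,z)D_n\le2(x+z)D_n .$$
Integrate over the sample space. The left side integrates to $2\|P-Q\|$, and $(x+z)/2$ is the density of the data. □

Two consequences of Theorem 1 deserve mention. First, whenever (4) holds,
$$\overline P_n(A)=\frac{k\pi_n(A)}{k\pi_n(A)+\pi_n(A^c)}+o(1)\qquad\text{uniformly in }A.\tag{8}$$
One ordinary posterior and the number $k$ therefore determine all posterior bounds asymptotically. For instance, a set has lower posterior probability near $\gamma$ exactly when its $\pi_n$-probability is near $k\gamma/(1-\gamma+k\gamma)$.

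Second, (4) turns any ordinary Bernstein–von Mises theorem into one for capacities. By (2), $e_k(X;\mu)$ depends only on the law of $X$ under $\mu$, and $|e_k(X;\mu)-e_k(X;\nu)|\le k\|\mu-\nu\|$. Suppose that the law of $\sqrt n(\theta-\hat\theta_n)$ under $\pi_n$ converges in total variation to a normal law $\mathcal N$. Then the upper posterior expectations of $[0,1]$-valued functions of $\sqrt n(\theta-\hat\theta_n)$ converge uniformly to those of $\mathscr R_k(\mathcal N)$.

## 3. Arbitrary classes.

Now let $\mathscr P$ be any nonempty class of priors and fix $\pi\in\mathscr P$. For $B\subset\{l>0\}$ with $\pi(B)>0$, put
$$H(B)=\sup_{P,Q\in\mathscr P}\Big\{\operatorname*{ess\,sup}_B\log\frac pq-\operatorname*{ess\,inf}_B\log\frac pq\Big\}.$$
This is the diameter of the class on $B$ in Hilbert's projective metric, and it increases with $B$. Let $h$ be the essential infimum of the functions that equal $H(B)$ on $B$ and $\infty$ off $B$. Thus $h\le H(B)$ almost everywhere on each $B$, and there is a sequence $B_j$ such that $h(\theta)=\inf\{H(B_j):\theta\in B_j\}$. Define
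$$d(\theta)=\begin{cases}\tanh\big(h(\theta)/4\big),&\text{if $\mathscr P$ has finite variation and }l(\theta)>0,\\ 1,&\text{otherwise.}\end{cases}$$

By a *discrete model* we mean an identifiable i.i.d. model on a countable sample space in which each $f(y|\cdot)$ is a strictly positive simple function.

**THEOREM 3.** *In every identifying experiment, $\limsup D_n\le d(\theta_0)$ $\pi$-a.s. There is a discrete model, depending on $\mathscr P$ and $\pi$, in which equality holds $\pi$-a.s.*

Say that $\mathscr P$ is *uniformly consistent* in an experiment if, for every $\pi\in\mathscr P$, it holds $\pi$-a.s. that $\underline P_n(O)\to1$ for all open sets $O$ containing $\theta_0$. Say that it is *swamped* if $D_n\to0$ $\pi$-a.s. for every $\pi\in\mathscr P$. In an identifiable i.i.d. model, $\|P_n-Q_n\|$ equals the distance between the predictive laws of the whole future. So being swamped is uniform merging in the sense of Blackwell and Dubins.

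**THEOREM 4.** (i) *$\mathscr P$ is uniformly consistent in every identifying experiment if and only if it is sandwiched.*

(ii) *$\mathscr P$ is swamped in every identifying experiment if and only if it is sandwiched and there are measures $\mu_1,\mu_2,\dots$ such that*
$$\sum_i\mu_i(\Theta)<\infty\quad\text{and}\quad\mathscr P\subset\Big\{\sum_it_i\mu_i:\ -1\le t_i\le1\Big\}.\tag{9}$$

*In each part, if the condition fails, then the property fails in some discrete model.*

The last theorem shows that the obstacle found in Section 2 is the form of the formula itself. Say that $\mathscr P$ has a *Bayes formula of ratio form* if for every $A$ there are real-valued maps $\Phi_A,\Psi_A$, of any kind, such that
$$\frac{\overline P_L(A)}{1-\overline P_L(A)}=\frac{\Phi_A(L_A)}{\Psi_A(L_{A^c})}$$
for every bounded likelihood $L$ with $0<\overline P_L(A)<1$. Choquet classes and density ratio classes have such formulas.

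**THEOREM 5.** *A class of atomless priors that has a Bayes formula of ratio form and is swamped in every identifying experiment is a singleton.*

Three lemmas supply the required models. A *trial* is a finite family of strictly positive simple functions $g(z|\cdot)$ on $\Theta$ with sum $1$. Its outcome $Z$ has law $g(\cdot|\theta_0)$, where $\theta_0$ is drawn from $\pi$. The symbol $\mathscr G$ denotes a finite set of strictly positive simple functions, which will be the possible likelihoods of earlier data. For $G\in\mathscr G$, let $P_{G,z}$ be the posterior of $P$ under the likelihood $G\,g(z|\cdot)$.

**LEMMA 4.** *Suppose that a trial $T_j(\mathscr G)$ is given for each $j\ge1$ and each $\mathscr G$. Then there are sets $\mathscr G_j$, a discrete model, random times $n_j\to\infty$ and random outcomes $Z_j$ with the following properties. The pair $(\theta_0,Z_j)$ is distributed as in the trial $g_j=T_j(\mathscr G_j)$. Almost surely, for all large $j$, the likelihood $L_{n_j}$ is proportional to $G\,g_j(Z_j|\cdot)$ for some $G\in\mathscr G_j$.*

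PROOF. An observation is a pair $(N,Z)$. The index $N$ equals $i\ge1$ with probability $w_i\propto2^{-i^2}$, whatever $\theta$ may be, and $Z$ is then an outcome of trial number $N$.

The trials are defined recursively. Let $O_1,O_2,\dots$ be a base for $\Theta$. Trial $2j-1$ is a coin toss with success probability $\frac23$ on $O_j$ and $\frac13$ off it. These trials make the model identifiable. For $i=2j$, let $\mathscr G_j$ consist of all products of at most $i^2/w_i$ likelihood functions from trials $1,\dots,i-1$, including the empty product. Trial $i$ is $T_j(\mathscr G_j)$.

Let $n_j$ be the first time that the index $i=2j$ occurs, and let $Z_j$ be the outcome at that time. By Markov's inequality, $\Pr(n_j>i^2/w_i)\le i^{-2}$. The probability that a larger index occurs before $n_j$ is at most $\sum_{r>i}w_r/w_i\le4^{-i}$. The Borel–Cantelli lemma completes the proof. □

**LEMMA 5.** *Let $F\in\mathscr B$. Suppose either that $V(F)=\infty$ and $B=\Theta$, or that $\underline P(F)>0$ and $B=\{l=0\}$. For every $\mathscr G$ and $\varepsilon\in(0,1)$ there are a trial and a set $\mathscr Z$ of its outcomes such that:*

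(a) $\Pr(\theta_0\in B,\ Z\notin\mathscr Z)\le\varepsilon$;

(b) *for each $z\in\mathscr Z$ there are $P\in\mathscr P$ and $A\subset F$ with $P_{G,z}(A)\ge1-\varepsilon$ and $\pi_{G,z}(A)\le\varepsilon$ for all $G\in\mathscr G$.*

PROOF. Rescale so that $1\le G\le M$ for all $G\in\mathscr G$. Multiplying a likelihood by $G$ then increases any posterior probability or posterior odds by a factor of at most $M$.

Suppose first that $V(F)=\infty$. Choose finitely many disjoint sets $A_z\subset F$ and priors $P^z\in\mathscr P$, with $P^z(A_z)>0$, such that $v=\sum_zP^z(A_z)$ is large. Put $\delta=v^{-1/2}$, $c_z=P^z(A_z)/v$ and $A^*=\bigcup_zA_z$, and define
$$g(z|\theta)=\{1-\delta I_{A^*}(\theta)\}c_z+\delta I_{A_z}(\theta).$$
This function is at least $\delta$ on $A_z$ and at most $c_z$ elsewhere. So the odds against $A_z$ under $P^z_{G,z}$ are at most $Mc_z/\{\delta P^z(A_z)\}=M\delta$.

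Let $\rho_z$ be the posterior probability of $A_z$ under the prior $\pi$ and the likelihood $g(z|\cdot)$. Since $c_z\le\delta^2$, the mean of $\rho_Z$ is $\Pr(\theta_0\in A_Z)\le\delta+\delta^2$. Take $\mathscr Z=\{z:M\rho_z\le\varepsilon\}$. If $v$ is large enough, Markov's inequality gives (a), and (b) holds with $P=P^z$ and $A=A_z$.

Now suppose that $\underline P(F)>0$ and $B=\{l=0\}$. We may assume $\pi(B)>0$. Fix a small $\delta\le\varepsilon/2$. The densities $p^j$ in the proof of Lemma 3 have infimum $0$ almost everywhere on $B$. After deleting a $\pi$-null set carrying the singular parts of the $P^j$, we can therefore find disjoint sets $C_1,\dots,C_m\subset B$ of positive measure and priors $P^z\in\mathscr P$ with
$$P^z(C_z)\le\delta^2\pi(C_z),\qquad\pi\Big(B\setminus\bigcup_{z\ge1}C_z\Big)\le\varepsilon/2 .$$
Let $C_0$ be the rest of $\Theta$. Put $c_z=\pi(C_z)/2$ for $z\ge1$, and $c_0=1-\sum_{z\ge1}c_z$. Let $\eta$ equal $\delta$ on $F$ and $\delta^2$ off $F$, and define
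$$g(z|\theta)=\{1-\eta(\theta)\}I_{C_z}(\theta)+\eta(\theta)c_z,\qquad z=0,\dots,m.$$
Then (a) holds with $\mathscr Z=\{1,\dots,m\}$.

For $z\in\mathscr Z$ take $A=F\setminus C_z$. The odds against $C_z$ under $\pi_{G,z}$ are at most $M\delta c_z/\{(1-\delta)\pi(C_z)\}\le M\delta$. On the other hand, the $P^z$-integral of $g(z|\cdot)$ over $A$ is at least $\delta c_z\{\underline P(F)-\delta^2\}$. Its integral over $A^c$ is at most $P^z(C_z)+\delta^2c_z\le3\delta^2c_z$. So the odds against $A$ under $P^z_{G,z}$ are at most $3M\delta/\{\underline P(F)-\delta^2\}$. For small $\delta$ this proves (b). □

**LEMMA 6.** *Let $t>0$ and $B=\{l>0,\ h>t\}$. For every $\mathscr G$ and $\varepsilon\in(0,1)$ there are a trial and a set $\mathscr Z$ of its outcomes such that $\Pr(\theta_0\in B,\ Z\notin\mathscr Z)\le\varepsilon$, and such that for each $z\in\mathscr Z$ there are $P,Q\in\mathscr P$ with*
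$$\|P_{G,z}-Q_{G,z}\|\ge\tanh(t/4)-\varepsilon\qquad\text{for all }G\in\mathscr G.$$

PROOF. The set $B$ contains no atom of $\pi$, since $H$ vanishes on an atom. Let $E\subset B$ have positive measure, and shrink it so that every $G\in\mathscr G$ is constant on $E$. Since $h\le H(E)$ almost everywhere on $E$, we have $H(E)>t$. So there are $P,Q\in\mathscr P$, a number $s>0$ and disjoint sets $E_1,E_2\subset E$ of positive measure such that $p/q\ge se^t$ on $E_1$ and $p/q\le s$ on $E_2$.

Delete a $\pi$-null set carrying the singular parts of $P$ and $Q$. Then shrink one of the two sets so that $Q(E_2)=e^{t/2}Q(E_1)>0$. It follows that $P(E_1)\ge e^{t/2}P(E_2)>0$. For $C=E_1\cup E_2$ we obtain
$$P(E_1|C)-Q(E_1|C)\ge\frac{e^{t/2}-1}{e^{t/2}+1}=\tanh(t/4).$$

Every subset of $B$ of positive measure thus contains a set $C$ of this kind. By exhaustion, finitely many disjoint ones, $C_1,\dots,C_m$, cover $B$ up to measure $\varepsilon/2$. Let $C_0$ be the rest of $\Theta$, let $\mathscr Z=\{1,\dots,m\}$ and put
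$$g(z|\theta)=(1-\delta)I_{C_z}(\theta)+\delta/(m+1).$$
Let $P,Q$ be the pair attached to $C_z$. Each $G$ is constant on $C_z$, so as $\delta\to0$ the posteriors $P_{G,z}$ and $Q_{G,z}$ converge in total variation to $P(\cdot|C_z)$ and $Q(\cdot|C_z)$. There are finitely many $G$ and $z$, so a sufficiently small $\delta\le\varepsilon/2$ works for all of them. □

**PROOF OF THEOREM 3.** For the upper bound, we may assume finite variation and $l(\theta_0)>0$. Delete from the sets $B_j$ a $\pi$-null set carrying the measure $\sigma$ in (1). If $\theta_0\in B_j$, Lemmas 2 and 3 give, almost surely,
$$\overline P_n(B_j^c)\le a_n(I_{B_j^c})/b_n(1)\to0.\tag{10}$$
Conditionally on $B_j$, the posteriors $P_n$ and $Q_n$ have $\pi$-densities proportional to $L_np$ and $L_nq$. They have the same null sets, and their log odds for any other event of probability less than $1$ differ by at most $H(B_j)$. The logistic function increases by at most $\tanh(x/4)$ over an interval of length $x$. Hence $\limsup D_n\le\tanh(H(B_j)/4)$. Now take the infimum over $j$ with $\theta_0\in B_j$.

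For equality, use Lemma 4 with the following trials, taking $\varepsilon=2^{-j}$ at stage $j$. For odd $j$ use Lemma 5 with $F=\Theta$, in its first case if $V(\Theta)=\infty$ and in its second case otherwise. For even $j$ use Lemma 6, letting $t$ take each positive rational value infinitely often.

By the Borel–Cantelli lemma, almost surely for all large $j$, the outcome $Z_j$ lies in the set $\mathscr Z$ of stage $j$ whenever $\theta_0$ lies in the set $B$ of that stage. The odd stages give $\limsup D_n=1$ if $V(\Theta)=\infty$ or $l(\theta_0)=0$. The even stages give $\limsup D_n\ge\tanh(h(\theta_0)/4)$ if $l(\theta_0)>0$. □

**PROOF OF THEOREM 4.** (i) If $\mathscr P$ is sandwiched, the argument for (10) applies to each member of a countable base. This proves uniform consistency.

Conversely, suppose that $\mathscr P$ is uniformly consistent in every discrete model. If $O$ is open and $\pi(O)>0$ for some $\pi\in\mathscr P$, then $\underline P(O)>0$. Otherwise $\underline P_n(O)=0$ for all $n$ in any discrete model, since $L_n$ is bounded above and away from $0$. So all members of $\mathscr P$ have the same support. If this is one point, then $\mathscr P$ is a singleton and is sandwiched.

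Otherwise, fix $\pi\in\mathscr P$ and consider the pairs $(O,O')$ of disjoint basic open sets of positive $\pi$-measure. The sets $O$ that occur cover the support. If $V(\Theta)=\infty$, take any pair. Since $O^c\cup O'^c=\Theta$, we may assume that $V(O^c)=\infty$. If instead $\pi(l=0)>0$, take a pair with $\pi(O\cap\{l=0\})>0$, and note that $\underline P(O^c)\ge\underline P(O')>0$.

In either case Lemma 5 applies with $F=O^c$. Use it at every stage of Lemma 4, with $\varepsilon=2^{-j}$. In the resulting model there is positive probability that $\theta_0\in O$ and $\limsup\overline P_n(O^c)=1$, a contradiction. So $\mathscr P$ has finite variation and $\pi(l>0)=1$ for every $\pi$, and it is sandwiched.

(ii) By Theorem 3, $\mathscr P$ is swamped in every identifying experiment, or equivalently in every discrete model, if and only if it is sandwiched and $h=0$ almost everywhere for every $\pi$. It remains to show that, for a sandwiched class and any $\pi$ in it, $h=0$ almost everywhere is equivalent to (9).

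Suppose $h=0$. Taking $Q=\pi$ in the definition of $H$ shows that each $p$ has essential oscillation at most $KH(B)$ on $B\cap\{u\le K\}$. So, up to null sets, there are countable partitions $\Pi_1,\Pi_2,\dots$, each refining the last, such that every $p$ has essential oscillation at most $2^{-m}$ on each cell of $\Pi_m$. Let $p_m$ and $u_m$ be the $\pi$-averages of $p$ and $u$ over the cells of $\Pi_m$. Then
$$p=p_1+\sum_{m\ge1}(p_{m+1}-p_m),\qquad0\le p_1\le u_1,\qquad|p_{m+1}-p_m|\le2^{-m}.$$
Thus (9) holds with the measures $u_1I_C\pi$ for $C\in\Pi_1$, and $2^{-m}I_C\pi$ for $C\in\Pi_{m+1}$, $m\ge1$. Their total mass is $\pi(u)+1$.

Conversely, assume (9), and let $g_i$ be the density of the absolutely continuous part of $\mu_i$. Each $p$ has the form $\sum t_ig_i$ with $|t_i|\le1$. Outside a null set, $\theta\mapsto(g_i(\theta))_i$ is a measurable map into the separable space $\ell^1$. Given $\varepsilon>0$, we can therefore cover almost all of $\{l\ge1/K\}$ by countably many subsets $B$ whose images have diameter at most $\varepsilon/K$. On such a set every $\log p$ has essential oscillation at most $\varepsilon$, so $H(B)\le2\varepsilon$. Since $K$ and $\varepsilon$ are arbitrary, $h=0$ almost everywhere. □

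**PROOF OF THEOREM 5.** Fix $\pi\in\mathscr P$. By the preceding proof, $\mathscr P$ is sandwiched and $h=0$. Suppose that $P\in\mathscr P$ differs from $\pi$. There are $s>0$, $\gamma>1$ and disjoint sets $B,B'$ of positive measure with $p\ge\gamma s$ on $B$ and $p\le s$ on $B'$. Since $h=0$, we may shrink them so that $H(B)$ and $H(B')$ are less than $\log\gamma$.

Partition $B$ into $E_1,E_2$ and $B'$ into $E_3,E_4$, all of positive measure, and put
$$r_{ij}=\sup_{Q\in\mathscr P}Q(E_i)/Q(E_j)\in(0,\infty).$$
If $E_i\subset A$ and $E_j\subset A^c$, then $r_{ij}$ is the upper posterior odds on $A$ under the likelihood $I_{E_i\cup E_j}$. The ratio formula for $A=E_1\cup E_3$ therefore gives $r_{12}r_{34}=r_{14}r_{32}$. For $A=E_2\cup E_4$ it gives $r_{21}r_{43}=r_{23}r_{41}$. Multiplying,
$$(r_{12}r_{21})(r_{34}r_{43})=(r_{14}r_{41})(r_{23}r_{32}).$$
The left side is at most $e^{H(B)+H(B')}<\gamma^2$. Comparing $P$ with $\pi$ shows that $r_{14}r_{41}\ge\gamma$ and $r_{23}r_{32}\ge\gamma$. This is a contradiction. □

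Theorems 1 and 3 together show that, for a Choquet class of finite variation, $d=(k-1)/(k+1)$ almost everywhere off the atoms. For these classes, away from atoms, every identifying experiment is a worst one.

Lemma 3 also measures how much the Wasserman–Kadane bounds lose when they are applied to other classes. Their two bounds on $\overline P_n(A)$ are $a_n(I_A)/\{a_n(I_A)+b_n(I_{A^c})\}$ and the same ratio with Choquet integrals in place of $\overline E$ and $\underline E$. For a sandwiched class, the upper Choquet integral lies between $\overline E$ and the integral with respect to $u\pi$. The lower one lies between the integral with respect to $l\pi$ and $\underline E$. So both bounds are $\pi$-a.s. given by the right side of (8). If the class is swamped, the true value is instead $\pi_n(A)+o(1)$.

## 4. Examples.

In all of the examples the experiment is identifying.

**EXAMPLE 1. Contamination and total variation neighbourhoods.** Let $\Theta$ be compact, let $\pi$ be atomless and let $\varepsilon>0$. The $\varepsilon$-contamination and total variation neighbourhoods of $\pi$ are Choquet classes [Wasserman and Kadane (1990), Examples 3 and 4]. Both contain $(1-\varepsilon)\pi+\varepsilon\pi(\cdot|C)$ for every $C$ of positive measure, so $u=k=\infty$. By Theorem 1(i), $D_n\to1$ $\pi$-a.s. The variation is infinite, so in some discrete model these classes are not even uniformly consistent.

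**EXAMPLE 2. Density bounded classes.** Let $\mathscr P$ consist of the probability densities between $f_-$ and $f_+$ with respect to an atomless $\sigma$-finite measure. Assume that $0<f_-\le f_+$ and $\int f_-<1<\int f_+<\infty$. This is a sandwiched Choquet class [Wasserman and Kadane (1990), Example 5].

On any set over which $f_+-f_-$ has a small enough integral, one member equals $f_+$ and another equals $f_-$. Hence $k=f_+/f_-$, and almost surely
$$D_n\to\frac{f_+(\theta_0)-f_-(\theta_0)}{f_+(\theta_0)+f_-(\theta_0)}.$$
If $f_\pm=(1\pm\varepsilon)f_0$ for a probability density $f_0$, the limit is $\varepsilon$. This is exactly the diameter of the class before any data are seen.

**EXAMPLE 3. Distortions.** Let $\pi$ be atomless, and let $\psi$ be continuous, concave and nondecreasing, with $\psi(0)=0$, $\psi(1)=1$ and $\psi'(0)<\infty$. Then $\psi\circ\pi$ is a 2-alternating capacity. The priors that it dominates satisfy $\psi'(1)\pi\le P\le\psi'(0)\pi$.

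If $\pi(A)=a\in(0,1)$, the class contains the density equal to $\psi(a)/a$ on $A$ and to $\{1-\psi(a)\}/(1-a)$ off $A$. Letting $a$ tend to $0$ and to $1$ gives $k=\psi'(0)/\psi'(1)$. Only the two end slopes of $\psi$ affect the limit. For $\psi(a)=1-(1-a)^{1+\varepsilon}$ we get $D_n\to1$, however small $\varepsilon>0$ may be.

**EXAMPLE 4. Equicontinuous densities.** Let $\mathscr P$ be an equicontinuous family of densities on a cube, lying between two positive constants. Then $H$ is uniformly small on small balls, so $h=0$. The class is swamped in every identifying experiment, however irregular. If it has two members, Theorem 1(i) shows that no Choquet class containing it is swamped in any such experiment. Outer approximation by a 2-alternating capacity therefore always destroys its merging property.

**EXAMPLE 5. A compact class that is not swamped.** Let $0<\varepsilon<1$, and let $\mathscr P$ consist of the nonincreasing densities on $[0,1]$ with values in $[1-\varepsilon,1+\varepsilon]$. This class is sandwiched, and it is compact in total variation by Helly's theorem.

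Take $\pi$ uniform. Given $B$ of positive measure, choose $x$ so that $B$ has positive measure on each side of $x$. The density equal to $1+\varepsilon(1-x)$ to the left of $x$ and $1-\varepsilon x$ to the right shows that $H(B)\ge\log(1+\varepsilon)$. So $h\ge\log(1+\varepsilon)$. The class is uniformly consistent in every identifying experiment, but it is not swamped in some discrete model.

**EXAMPLE 6. Symmetric unimodal contaminations.** The class of Sivaganesan and Berger (1989) allows contamination, with weight $\varepsilon>0$, by any uniform law centred at $0$. Each set $\{2^{-j-1}<|\theta|\le2^{-j}\}$ therefore has upper probability at least $\varepsilon/2$. The variation is infinite and $d=1$. In the worst case over models, the shape restrictions gain nothing.

## 5. Discussion.

The Wasserman–Kadane formula is exact because, in a Choquet class, the prior can be made favourable on $A$ and unfavourable on $A^c$ at the same time. The formula applies to every $A$, so this freedom remains available at the scale of the posterior, however small that scale becomes. Theorem 1 gives the resulting disagreement, and Theorem 5 shows that no other formula of ratio form avoids disagreement in all experiments. Such disagreement is compatible with consistency. For a sandwiched Choquet class, all the posteriors concentrate at the truth while continuing to differ about credible sets.

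The closest antecedent of Theorem 1 is DeRobertis and Hartigan (1981), who obtained consistency and the asymptotic range of posterior expectations for intervals of measures. The sufficiency half of Theorem 4(i) is essentially theirs. Wasserman (1992) singled out density ratio classes by their invariance under updating and marginalization, which makes them natural candidates for a limit. Large-sample sensitivity for particular classes was studied by Pericchi and Walley (1991), Gustafson and Wasserman (1995) and Sivaganesan (1996). The possibilistic Bernstein–von Mises theorem of Martin and Williams (2024) concerns a different object, which is not the posterior of a class of priors.

Several ideas in Section 3 have earlier sources. Smith and Rigat (2012) used a local form of the projective metric to bound the distance between two posteriors, and the upper bound in Theorem 3 is a measure-theoretic version of their idea. The sharp comparison of that metric with total variation appears in Cohen and Fausti (2023). The need for an integrable supremum parallels the converse to dominated convergence of Blackwell and Dubins (1963). The equivalence of $h=0$ with (9) is a version of Grothendieck's (1955) description of nuclear operators into $L^1$.

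The results have three limitations. As in Doob's theorem, the limits hold for almost every parameter value. The models of Lemma 4 are built for the class at hand and depend on $\theta$ only measurably, so a class that fails the conditions of Theorem 4 may still behave well in a particular smooth model. Finally, for capacities of infinite variation with $k<\infty$, and models not covered by Theorem 1(iii), we have proved only the one-sided limit in Theorem 1(i).
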